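# Besicovitch Sets and the Minimax Rates for Hölder Functionals in Planar Positron Emission Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

In idealized positron emission tomography one observes $n$ independent lines, each passing in a uniformly random direction through a point drawn from an unknown probability measure $\mu$ on the unit square. We consider the estimation of $\int\phi\,d\mu$ under squared error loss when $\phi$ is Hölder continuous of order $s\in(0,1]$. The measure is either arbitrary ($q=1$) or has a density of $L^q$ norm at most $2$. For every $s$ and $q$ we find the exact order of the minimax risk for the worst such $\phi$, including all logarithms.

For arbitrary measures the order is $n^{-s}$. Thus Lipschitz continuity suffices for the rate $n^{-1}$, and no smaller Hölder exponent does. For $2\le q\le\infty$ and $s<1/2$ the order is $((\log n)^{1/q}/n)^{2s}$. The logarithm is forced by sources that are bright on a Besicovitch-type set. The results for $q\ge2$, and all the upper bounds, hold in every dimension $d\ge2$. We also lower Kuruc's Sobolev condition for the rate $n^{-1}$ in the plane from order $\alpha>3/2$ to order $\alpha>1$, which is best possible.

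# Chapter 1. Introduction

## 1.1 Overview

A positron emission tomography (PET) scanner does not record where a tracer molecule decays. It records a randomly oriented line through that point. The quantity wanted from these data is often a weighted average of the tracer distribution. We ask how rough the weight may be before the loss of the exact positions changes the rate of estimation.

We use the model of Kuruc [Kur94], stated in any dimension $d\ge2$. Let $S=[-1/2,1/2]^d$ and let $\mu$ be a probability measure on $S$, which we call the source. Let $X$ have law $\mu$, and let $\omega$ be an independent uniformly distributed unit vector. The law of the line $X+\mathbb R\omega$ is denoted by $T\mu$. The data are $n$ independent lines with this law, and the quantity to be estimated is $\mu(\phi)=\int\phi\,d\mu$ for a known function $\phi$.

**Definition 1.1.1** For a class $\mathscr P$ of sources, the minimax risk is
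$$r_n(\phi,\mathscr P)=\inf_{\hat\phi_n}\sup_{\mu\in\mathscr P}E_{(T\mu)^n}\big(\hat\phi_n-\mu(\phi)\big)^2,$$
where the infimum is over all estimators. Let $\mathscr P_1$ consist of all probability measures on $S$. For $1<q\le\infty$, let $\mathscr P_q$ consist of those having a density $f$ with $\|f\|_q\le2$. For $0<s\le1$, let $C^s$ be the space of real functions on $S$ for which
$$\|\phi\|_{C^s}=\sup|\phi|+\sup_{x\ne x'}\frac{|\phi(x)-\phi(x')|}{|x-x'|^s}<\infty .$$
In particular, $s=1$ means Lipschitz continuity.

If the points themselves were observed, the sample mean would give risk $O(n^{-1})$ for every bounded $\phi$, whatever the source. With lines, the answer depends on both $s$ and $q$.

**Definition 1.1.2** Put $s_q=\max(1/2,1/q)$, and define $\rho_n(s,q)$ by the following table.

| | $s<s_q$ | $s=s_q$ | $s>s_q$ |
|---|---|---|---|
| $1\le q<2$ | $n^{-qs}$ | $(\log n)^{1-1/q}/n$ | $1/n$ |
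| $2\le q\le\infty$ | $\big((\log n)^{1/q}/n\big)^{2s}$ | $(\log n)^{1+1/q}/n$ | $1/n$ |

**Theorem 1.1.3** *Let $d\ge2$, $0<s\le1$ and $1\le q\le\infty$. There are constants $c,C>0$, depending only on $d,s,q$, with the following properties.*

*(a) For every $\phi\in C^s$ and every $n\ge2$,*
$$r_n(\phi,\mathscr P_q)\le C\|\phi\|_{C^s}^2\,\rho_n(s,q).$$

*(b) If $d=2$, or if $q\ge2$, there is a single function $\phi$ with $\|\phi\|_{C^s}\le1$ such that, for every $n\ge2$,*
$$r_n(\phi,\mathscr P_q)\ge c\,\rho_n(s,q).$$

The rates for $q=\infty$ are the ones suggested by the fact that the Radon transform smooths by half a derivative. For $s\le1/2$, the theorem shows that they fail for every finite $q$. Corollary 3.2.4 shows that they fail even under exponential or faster integrability conditions on the density.

The reason can be described informally. A ripple in the density whose crests are straight is visible only on lines running along the crests. If those lines also cross a bright part of the source, the counting noise from that part conceals the ripple. The adversary therefore wants crests that are disjoint in one region and whose continuations pass through a small set in another. For $q<2$ the best choice, up to constants, is a fan of crests aimed at one spot. For $q\ge2$ it is a Besicovitch arrangement.

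Chapter 2 contains preliminaries. Part (b) of the theorem is proved in Chapter 3 and part (a) in Chapter 4. Two geometric lemmas are proved in Appendix A.

## 1.2 Integral functionals in the literature

The closest result for arbitrary sources is in [Kur94, sec. 6.1]. It states that, for $d=2$, the risk over $\mathscr P_1$ is $O(n^{-1})$ when $\phi$ lies in the Sobolev space $L^2_\alpha$ with $\alpha>3/2$. For $\alpha<1$ an unbounded $\phi$ with infinite risk is constructed [Kur94, thm. 4.3.1]. For the indicator of a disk, the risk does not tend to zero [Kur94, prop. 6.2.1]. Theorem 1.1.3 and Corollary 4.2.2 determine how far the positive result can be improved on the Hölder and Sobolev scales.

For smooth $\phi$ and densities bounded above and away from zero, efficient estimation is treated in [Kur94, sec. 6.4] and [Kur95]. Bickel and Ritov [BR95] studied the effect of a finite number of detectors. Ritov [Rit98] obtained the rate of convergence $(n/\log n)^{1/2}$ for the mass of a domain. Rates for the whole density under smoothness assumptions are due to Johnstone and Silverman [JS90]. Recent work on recovering arbitrary measures from projections, such as [Cho26], concerns the whole measure in Wasserstein distance. We know of no earlier determination of the rates in Theorem 1.1.3 for $q<\infty$.

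It is a general principle that linear functionals over convex classes are governed by two-point subproblems and are estimated nearly optimally by affine rules [DL91, JN09]. The work here lies in finding the extremal pairs and the matching variance bounds. For this we borrow three ideas from harmonic analysis:

- The use of disjoint tubes with overlapping continuations comes from Fefferman's solution of the disk multiplier problem [Fef71].
- The planar family of lines in section A.1 is a standard explicit form of the Perron tree; see [Kei99].
- The last step of Lemma A.2.1 is Córdoba's method of sorting pairs of tubes by angle [Cór77]. The change at $q=2$ reflects the exponent $4$ familiar from his square function estimates.

## 1.3 Notation

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the dimension, the exponents and fixed auxiliary functions. We write $A\asymp B$ if $A\lesssim B\lesssim A$. The Lebesgue measure of a set $E$ is $|E|$. The Fourier transform is $\hat g(\xi)=\int e^{-2\pi ix\cdot\xi}g(x)\,dx$. For a kernel $k$ on $\mathbb R^d$ we put $k_t(x)=t^{-d}k(x/t)$. Finally, $S_0=[-1/4,1/4]^d$.

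# Chapter 2. The Radon Transform

## 2.1 Basic identities

**Definition 2.1.1** Let $\sigma$ be the uniform probability measure on the unit sphere. For a function $\psi$ on lines, put
$$\int\psi\,d\ell=\iint_{\omega^\perp}\psi(z+\mathbb R\omega)\,dz\,d\sigma(\omega),\qquad B\psi(x)=\int\psi(x+\mathbb R\omega)\,d\sigma(\omega).$$
Let $Rg(\ell)$ be the integral of $g$ over $\ell$ with respect to length. We call $R$ the Radon transform, although for $d\ge3$ it is usually called the X-ray transform.

By Fubini's theorem,
$$\int\psi\,Rg\,d\ell=\int g\,B\psi\,dx,\qquad \int\psi\,dT\mu=\int B\psi\,d\mu. \tag{2.1}$$
Hence, if $\mu$ has density $f$, then $T\mu$ has density $Rf$ with respect to $d\ell$.

We use the following standard facts [Nat86, sec. II.1]. Let $g$ and $g'$ be real, bounded and compactly supported. Then $BRg$ is a positive constant times $|\cdot|^{1-d}*g$, and there is $\gamma=\gamma(d)>0$ such that
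$$\widehat{BRg}=\gamma\,\frac{\hat g}{|\xi|},\qquad \int Rg\,Rg'\,d\ell=\gamma\int\frac{\hat g\,\overline{\hat g'}}{|\xi|}\,d\xi. \tag{2.2}$$

## 2.2 Oscillating families

The functions in Theorem 1.1.3(b) will be lacunary sums of ripples.

**Definition 2.2.1** A family $\{g_\lambda\}_{\lambda\ge\lambda_0}$ is an *oscillating family* if $g_\lambda=\partial_dG_\lambda$, where $G_\lambda$ is real, smooth and supported in $S_0$, and if there are constants $c_0,C_0>0$ such that
$$|G_\lambda|\le C_0/\lambda,\qquad |g_\lambda|\le C_0,\qquad|\nabla g_\lambda|\le C_0\lambda,\qquad\int g_\lambda^2\ge c_0 .$$
Each $g_\lambda$ has integral zero.

**Lemma 2.2.2** *Let $\{g_\lambda\}$ be an oscillating family and let $0<s<1$. Fix a sufficiently large $b$, and write $\lambda_j=b^j$ and $g_j=g_{\lambda_j}$ for $j\ge1$. Then $\phi=\sum_{j\ge1}\lambda_j^{-s}g_j$ belongs to $C^s$, and*
$$\int\phi\,g_j\ge\tfrac12c_0\lambda_j^{-s}\qquad(j\ge1). \tag{2.3}$$
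*Moreover, every finite sum $u=\sum c_jg_j$ satisfies*
$$\int(Ru)^2\,d\ell\lesssim\sum_j c_j^2/\lambda_j. \tag{2.4}$$

*Proof.* We have
$$|\phi(x)-\phi(x')|\lesssim\sum_j\lambda_j^{-s}\min(1,\lambda_j|x-x'|)\lesssim|x-x'|^s.$$
For $i<j$, integration by parts gives $|\int g_ig_j|=|\int G_j\,\partial_dg_i|\le C_0^2b^{i-j}$. Therefore
$$\lambda_j^s\int\phi\,g_j\ge c_0-2C_0^2\sum_{k\ge1}b^{-k(1-s)},$$
and (2.3) follows when $b$ is large.

Since $|\hat g_j|/|\xi|\le2\pi|\hat G_j|$, equation (2.2) gives, for $i\le j$,
$$\Big|\int Rg_i\,Rg_j\,d\ell\Big|\lesssim\|g_i\|_2\|G_j\|_2\lesssim\lambda_j^{-1}=b^{-(j-i)/2}(\lambda_i\lambda_j)^{-1/2}.$$
Schur's test yields (2.4). $\square$

# Chapter 3. Lower Bounds on Minimax Risk

The risk $r_n$ is nonincreasing in $n$, so it is enough to prove each lower bound for large $n$. The normalization $\|\phi\|_{C^s}\le1$ affects only the constant.

## 3.1 Two-point subproblems

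We use a familiar form of the two-point method.

**Lemma 3.1.1** *Suppose that $\mathscr P$ contains the densities $f_0$ and $f_0+u$, that $f_0>0$ on $S$, and that*
$$I(u):=\int_{Rf_0>0}\frac{(Ru)^2}{Rf_0}\,d\ell\le\frac1n .$$
*Then $r_n(\phi,\mathscr P)\ge\frac19(\int\phi u)^2$ for every bounded measurable $\phi$.*

*Proof.* Let $\theta_0,\theta_1$ be the two values of the functional, and let $E_0,E_1$ be the corresponding expectations. The likelihood ratio of the sample has second moment $(1+I(u))^n\le e$ under $E_0$. If an estimator has risk at most $r$ at both densities, the Cauchy–Schwarz inequality gives
$$|\theta_1-\theta_0|\le E_1|\hat\phi_n-\theta_1|+E_1|\hat\phi_n-\theta_0|\le(1+\sqrt e)\sqrt r\le3\sqrt r.\quad\square$$

**Remark 3.1.2** Take $\phi(x)=x_1$, $f_0=1_S$ and $u=x_11_S/(2\sqrt n)$. Since $(Ru)^2\le R(u^2)\,R1_S$, we have $I(u)\le\int u^2\le1/n$. Thus $r_n(\phi,\mathscr P_q)\gtrsim1/n$ for all $q$. This proves Theorem 1.1.3(b) when $s>s_q$ and when $s=q=1$.

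## 3.2 Sources bounded in $L^q$ with $q\ge2$

In the next theorem the brightness $A$ of the concealing set is a free parameter.

**Theorem 3.2.1** *Let $d\ge2$ and $0<s\le1/2$. There are $\phi\in C^s$ and constants $c>0$, $C_1\ge1$, $n_0$ with the following property. For $n\ge n_0$ and $1\le A\le\log n$, there are a set $E\subset S$ with $|E|\le C_1/\log n$ and two probability densities on $S$ satisfying*
$$\frac12\le f_0,f_1\le\frac54+\frac{A}{4C_1}1_E, \tag{3.1}$$
*for which*
$$r_n(\phi,\{f_0,f_1\})\ge\begin{cases}c\,(A/n)^{2s},&s<1/2,\\ c\,A\log n/n,&s=1/2.\end{cases}$$

The geometric input is the following lemma, whose proof is in section A.1. For $m\in\{1,2,4,8,\dots\}$, let
$$\Lambda_m=\big[2^{5(d-1)m},\,2^{10(d-1)m}\big).$$
These intervals partition a half-line.

**Lemma 3.2.2** *There are an oscillating family $\{g_\lambda\}$ and compact sets $E_m\subset S_0$ with $|E_m|\lesssim1/m$ such that, for $\lambda\in\Lambda_m$ and almost every line $\ell$,*
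$$R1_{E_m}(\ell)\ge\tfrac1{30}\qquad\text{or}\qquad|Rg_\lambda(\ell)|\lesssim(2^m\lambda)^{-1/2}.$$

*Proof of Theorem 3.2.1.* Apply Lemma 2.2.2 to this family to obtain $\phi$. We shall choose $m\asymp\log n$, with constants independent of $A$. Put $E=E_m$, and fix $C_1\ge1$ so that $|E|\le C_1/\log n$. On $S$ define
$$f_0=1+\frac A{4C_1}(1_E-|E|).$$
This is a probability density, and $f_0\ge\frac34+\frac A{4C_1}1_E$.

Let $J_m=\{j:\lambda_j\in\Lambda_m\}$. For large $m$ this set has $\asymp m$ elements. Consider $u=\sum_{j\in J_m}c_jg_j$. If $\|u\|_\infty\le1/4$, then $f_1=f_0+u$ is a probability density and (3.1) holds.

Only lines meeting $S_0$ contribute to $I(u)$. They form a set of finite measure, and on each of them $Rf_0\gtrsim1$. On the lines with $R1_E\ge1/30$ we have $Rf_0\gtrsim A$, and there we use (2.4). On the remaining lines we use the second alternative of Lemma 3.2.2. This gives
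$$I(u)\lesssim\frac1A\sum_j\frac{c_j^2}{\lambda_j}+2^{-m}\Big(\sum_j\frac{|c_j|}{\lambda_j^{1/2}}\Big)^2\lesssim\Big(\frac1A+m2^{-m}\Big)\sum_j\frac{c_j^2}{\lambda_j}\lesssim\frac1A\sum_j\frac{c_j^2}{\lambda_j}, \tag{3.2}$$
where the last step uses $A\lesssim m$. Below, $\eta>0$ is a sufficiently small constant.

Suppose first that $s<1/2$. Choose the least $j$ with $\lambda_j\ge n/A$, and choose $m$ so that $\lambda_j\in\Lambda_m$. Then $\lambda_j\asymp n/A$ and $m\asymp\log n$. For $u=\eta g_j$ we have $\|u\|_\infty\le1/4$ and, by (3.2), $I(u)\le1/n$. By (2.3), $\int\phi u\gtrsim(A/n)^s$. Lemma 3.1.1 gives the result.

Now let $s=1/2$. Choose the largest power of two $m$ with $2^{10(d-1)m}\le n$, so that again $m\asymp\log n$. Put
$$u=\epsilon\sum_{j\in J_m}\lambda_j^{1/2}g_j,\qquad\epsilon=\eta\Big(\frac A{nm}\Big)^{1/2}.$$
Summing a geometric series gives $\|u\|_\infty\lesssim\epsilon\sqrt n\lesssim\eta$. By (3.2), $I(u)\lesssim\epsilon^2m/A=\eta^2/n$. By (2.3), $\int\phi u\gtrsim\epsilon m=\eta(Am/n)^{1/2}$. Lemma 3.1.1 applies once more. $\square$

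**Corollary 3.2.3** *For $d\ge2$, $0<s\le1/2$ and $2\le q\le\infty$, the function of Theorem 3.2.1 satisfies $r_n(\phi,\mathscr P_q)\gtrsim\rho_n(s,q)$.*

*Proof.* Take $A=(\log n)^{1/q}$. By (3.1), $\|f_i\|_q\le\frac54+C_1^{1/q}/(4C_1)\le2$. $\square$

**Corollary 3.2.4** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $M>\Phi(2)$. Let $\mathscr P$ be the class of probability densities on $S$ with $\int_S\Phi(f)\le M$. For $d\ge2$ and $0<s\le1/2$, the function of Theorem 3.2.1 satisfies*
$$r_n(\phi,\mathscr P)/\rho_n(s,\infty)\to\infty .$$

*Proof.* Fix $A\ge1$. By (3.1), $\int_S\Phi(f_i)\le\Phi(2)+\Phi(2+A)|E|\le M$ for large $n$. Hence the lower limit of the ratio is at least $cA^{2s}$. Since $A$ is arbitrary, the result follows. $\square$

## 3.3 Planar sources with $q<2$

**Theorem 3.3.1** *Let $d=2$, $1\le q<2$, $0<s\le1/q$ and $s<1$. There is $\phi\in C^s$ such that $r_n(\phi,\mathscr P_q)\gtrsim\rho_n(s,q)$.*

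*Proof.* Write points as $z=(x,y)$. Fix a nonzero smooth function $\chi$ with compact support in $\{x>0,\ |z|<1/4\}$, and put
$$G_\lambda=\lambda^{-1}\chi\sin(\lambda y/x),\qquad g_\lambda=\partial_yG_\lambda=\frac\chi x\cos\frac{\lambda y}x+\frac{\partial_y\chi}\lambda\sin\frac{\lambda y}x .$$
By the Riemann–Lebesgue lemma, $\int g_\lambda^2\to\frac12\int\chi^2/x^2$. So these functions form an oscillating family. Let $\phi$ be given by Lemma 2.2.2.

Write $|\ell|$ for the distance from $\ell$ to the origin. The image of $d\ell$ under $\ell\mapsto|\ell|$ is twice Lebesgue measure on $(0,\infty)$. Along a suitably oriented unit-speed parametrization of $\ell$, the derivative of $y/x$ is $|\ell|/x^2$. Two integrations by parts, together with the trivial bound, give
$$|Rg_\lambda(\ell)|\lesssim(1+\lambda|\ell|)^{-2}. \tag{3.3}$$
Also $Rg_\lambda(\ell)=0$ if $|\ell|\ge1/4$.

For $\beta>0$ and $\lambda\ge4$, let $w(z)=Z^{-1}(|z|+1/\lambda)^{-\beta}$ on $S$, where $Z$ is chosen so that $\|w\|_q=1$. Put $f_0=1+\frac14(w-\int w)$ on $S$. Then $f_0\ge\frac34+\frac14w$. Both $f_0$ and $f_0+u$ lie in $\mathscr P_q$ whenever $u$ is supported in $S$, $\int u=0$ and $\|u\|_\infty\le1/4$.

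If $|\ell|\le1/4$, the segment of $\ell$ of length $|\ell|+1/\lambda$ centered at its point nearest the origin lies in $S$. Integrating over that segment gives
$$Rf_0(\ell)\gtrsim Z^{-1}(|\ell|+1/\lambda)^{1-\beta}. \tag{3.4}$$

Suppose first that $s<1/q$. Let $\lambda=\lambda_j$ be the least of the frequencies that is at least $n^{q/2}$, and take $\beta=3$. Then $Z\lesssim\lambda^{3-2/q}$. By (3.3) and (3.4),
$$I(g_j)\lesssim\lambda^{1-2/q}\int_0^\infty(1+\lambda t)^{-2}\,dt=\lambda^{-2/q}\le1/n.$$
Apply Lemma 3.1.1 with $u=\eta g_j$ for a small constant $\eta$. By (2.3), the risk is $\gtrsim\lambda^{-2s}\gtrsim n^{-qs}$.

Now suppose that $s=1/q<1$. Let $J$ be the largest index with $\lambda_J\le\sqrt n$, so that $J\asymp\log n$. Take $\lambda=\lambda_J$ and $\beta=2s$. Then $Z\lesssim J^s$. Put
$$u=\epsilon\sum_{j\le J}\lambda_j^sg_j,\qquad\epsilon=\eta\,(nJ^{1+s})^{-1/2}.$$
We have $\|u\|_\infty\lesssim\epsilon\lambda^s\le\eta$. Summing (3.3) gives $|Ru(\ell)|\lesssim\epsilon(|\ell|+1/\lambda)^{-s}$. Therefore
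$$I(u)\lesssim\epsilon^2J^s\int_0^{1/4}\frac{dt}{t+1/\lambda}\lesssim\epsilon^2J^{1+s}=\frac{\eta^2}n .$$
By (2.3), $\int\phi u\gtrsim\epsilon J$. For small $\eta$, Lemma 3.1.1 gives a risk $\gtrsim J^{1-s}/n$. $\square$

Remark 3.1.2, Corollary 3.2.3 and Theorem 3.3.1 together prove Theorem 1.1.3(b).

**Remark 3.3.2** Every density used in this chapter is at least $1/2$ on $S$ and is bounded above by a number depending on $n$. Thus the lower bounds do not rely on singular sources or on empty regions. They already hold within the class of [Kur94, sec. 6.4], where each density is bounded but no common bound is imposed.

# Chapter 4. Upper Bounds on Minimax Risk

## 4.1 The estimator

All the upper bounds are attained by a form of filtered backprojection. We write it with compactly supported kernels, by means of Calderón's reproducing formula.

Let $\|\phi\|_{C^s}\le1$. Extend $\phi$ to $\mathbb R^d$ with the same Hölder constant, and multiply by a smooth cutoff equal to one on $S$. We may thus assume that $\phi$ is supported in $\{|x|\le d\}$ and has Hölder norm $\lesssim1$ on $\mathbb R^d$.

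Let $k=\Delta k^0$, where $k^0\neq0$ is real, radial, smooth and supported in the unit ball. Write $\hat k(\xi)=\kappa(|\xi|)$, and normalize so that $\gamma\int_0^\infty\kappa(r)^2r^{-2}dr=1$. Put $v_t=k_t*\phi$. Since $\int k=0$,
$$\|v_t\|_\infty\lesssim\min(t^s,t^{-d}). \tag{4.1}$$

**Definition 4.1.1** For $0<h<h'\le\infty$, let
$$\psi_{h,h'}=\int_h^{h'}R(k_t*v_t)\,\frac{dt}{t^2},\qquad F_{h,h'}=B(\psi_{h,h'}^2).$$
Given observations $\ell_1,\dots,\ell_n$, the estimator with bandwidth $h\in(0,1)$ is $\hat\phi_{n,h}=n^{-1}\sum_i\psi_{h,\infty}(\ell_i)$.

**Proposition 4.1.2** *For every $\mu\in\mathscr P_1$,*
$$E\big(\hat\phi_{n,h}-\mu(\phi)\big)^2\lesssim h^{2s}+\frac1n\Big(1+\int F_{h,1}\,d\mu\Big).$$

*Proof.* The function $K=BRk$ is a multiple of $|\cdot|^{1-d}*\Delta k^0$. It is continuous and $O(|x|^{-d-1})$, hence integrable. By scaling, $BR(k_t*v_t)=tK_t*v_t$, and so
$$B\psi_{h,\infty}=\int_h^\infty K_t*v_t\,\frac{dt}t .$$
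By (4.1), the same integral over $(0,\infty)$ converges uniformly. Its value is $\phi$. Indeed, by (2.2), its truncations act on $\phi$ by nonnegative Fourier multipliers that increase, for $\xi\ne0$, to
$$\int_0^\infty\frac{\gamma\,\kappa(t|\xi|)^2}{t|\xi|}\,\frac{dt}t=1,$$
so they converge to $\phi$ in $L^2$. It follows that $\sup|\phi-B\psi_{h,\infty}|\lesssim\int_0^ht^{s-1}dt\lesssim h^s$. By (2.1), this bounds the bias.

For $t\ge1$ we have $|R(k_t*v_t)|\lesssim t^{1-d}$, so $|\psi_{1,\infty}|\lesssim1$. The variance is at most $n^{-1}\int B(\psi_{h,\infty}^2)\,d\mu$, which gives the second term. $\square$

## 4.2 Functionals generated by Sobolev functions

**Theorem 4.2.1** *Let $d<p<\infty$, and let $\phi$ be the continuous representative of an element of $W^{1,p}(\mathbb R^d)$. Then*
$$r_n(\phi,\mathscr P_1)\lesssim\|\phi\|_{W^{1,p}}^2/n .$$

*Proof.* Assume $\|\phi\|_{W^{1,p}}\le1$, and cut $\phi$ off as above. By Morrey's inequality, section 4.1 applies with $s=1-d/p$. Since $h$ may be taken arbitrarily small, it is enough to bound $F_{h,1}$ on $S$ uniformly in $h$.

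We have $\psi_{h,1}=Rg$, where $g=\int_h^1k_t*v_t\,t^{-2}dt$ is smooth and supported in $\{|x|\le d+2\}$. With $\Theta(r)=\int_r^\infty\kappa(t)^2t^{-2}dt$,
$$\hat g(\xi)=\big[\Theta(h|\xi|)-\Theta(|\xi|)\big]\sum_{j=1}^d\frac{\xi_j}{2\pi i|\xi|}\,\widehat{\partial_j\phi}(\xi).$$
Every function $r^l\Theta^{(l)}(r)$, $l\ge0$, is bounded. The Mikhlin multiplier theorem [Ste70, ch. IV, thm. 3] therefore gives $\|g\|_p\lesssim1$ uniformly in $h$.

Because $p>d$, the function $|t|^{-(d-1)/(p-1)}$ is locally integrable on $\mathbb R$. For $x\in S$, Hölder's inequality on each line gives
$$F_{h,1}(x)^{p/2}\le\int|Rg(x+\mathbb R\omega)|^p\,d\sigma(\omega)\lesssim\iint|g(x+t\omega)|^p|t|^{d-1}\,dt\,d\sigma(\omega)\lesssim\|g\|_p^p\lesssim1.\quad\square$$

**Corollary 4.2.2** *If $\alpha>d/2$, every continuous $\phi\in L^2_\alpha(\mathbb R^d)$ has $r_n(\phi,\mathscr P_1)=O(n^{-1})$. If $\alpha\le d/2$, there is $\phi\in L^2_\alpha(\mathbb R^d)$ whose minimax risk is infinite for all $n$, even over finitely supported sources.*

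*Proof.* For $\alpha>d/2$, the Sobolev embedding theorem places $L^2_\alpha$ in $W^{1,p}$ for some $p>d$.

For $\alpha\le d/2$, the space contains a real-valued function $\phi$ that is essentially unbounded on $S$. This is the obstruction used in [Kur94, thm. 4.3.1]. Let $\mu_0=\delta_0$ and $\mu_1=(\delta_0+\delta_x)/2$. Since $(T\mu_1)^n\ge2^{-n}(T\mu_0)^n$, every estimator has risk at least $2^{-n-4}|\phi(x)-\phi(0)|^2$ at one of these sources. Take the supremum over $x\in S$. $\square$

## 4.3 Functionals generated by Hölder functions

The variance is controlled by the following lemma, which is proved in section A.2.

**Lemma 4.3.1** *Let $0<h<h'\le1$ and $V=\int_h^{h'}t^{2s-2}dt$. Then*
$$\|F_{h,h'}\|_{L^p(S)}\lesssim\begin{cases}V\,(\log(2/h))^{1-1/p},&1\le p\le2,\\ V\,h^{2/p-1},&2<p\le\infty.\end{cases} \tag{4.2}$$
*For $p=\infty$ the bound holds at every point of $S$.*

*Proof of Theorem 1.1.3(a).* By homogeneity, assume $\|\phi\|_{C^s}\le1$. Let $p$ be the exponent conjugate to $q$. For $\mu\in\mathscr P_q$ we have $\int F_{h,1}d\mu\le2\|F_{h,1}\|_p$, where norms are taken on $S$ and the supremum is meant if $p=\infty$. Choose $h=2^{-J}$, with $J\ge1$, so that
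$$h\asymp n^{-q/2}\quad(q<2),\qquad h\asymp(\log n)^{1/q}/n\quad(q\ge2).$$
In every case $h^{2s}+1/n\lesssim\rho_n(s,q)$. By Proposition 4.1.2, we need only show that $\|F_{h,1}\|_p\lesssim n\rho_n(s,q)$. Write $F_j=F_{2^{-j},2^{1-j}}$. Minkowski's inequality gives
$$F_{h,1}^{1/2}\le\sum_{j=1}^JF_j^{1/2},\qquad\|F_{h,1}\|_p^{1/2}\le\sum_{j=1}^J\|F_j\|_p^{1/2}. \tag{4.3}$$

*The case $q\ge2$.* If $s<1/2$, then (4.2) gives $\|F_{h,1}\|_p\lesssim h^{2s-1}(\log n)^{1/q}\asymp nh^{2s}$. If $s=1/2$, it gives $\|F_{h,1}\|_p\lesssim(\log n)^{1+1/q}$. If $s>1/2$, it gives $\|F_j\|_p\lesssim j^{1/q}2^{-j(2s-1)}$, so the second sum in (4.3) is bounded.

*The case $q<2$, $s\ne1/q$.* By (4.2),
$$\|F_j\|_{p_0}\lesssim2^{2j(1-s-1/p_0)}\qquad(2<p_0\le\infty). \tag{4.4}$$
Take $p_0=p$ and use (4.3). If $s>1/q$, we get $\|F_{h,1}\|_p\lesssim1$. If $s<1/q$, we get $\|F_{h,1}\|_p\lesssim h^{2s-2/q}\asymp nh^{2s}$.

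*The case $1<q<2$, $s=1/q$.* Here $1-s=1/p$. Fix $p_0\in(2,p)$, and define $M\ge0$ on $S$ by
$$M^p=\sum_{j=1}^J2^{2j(1-p_0/p)}F_j^{p_0}.$$
By (4.4), each summand has integral $\lesssim1$, so $\|M\|_p\lesssim J^{1/p}$. We have the two pointwise bounds
$$F_j\lesssim2^{2j/p},\qquad F_j\le M\,(M2^{-2j/p})^{p/p_0-1}.$$
The first is (4.4) with exponent $\infty$, and the second follows from the definition of $M$. Use the first when $2^{2j/p}\le M$ and the second otherwise. Two geometric series then give $\sum_jF_j^{1/2}\lesssim M^{1/2}$. By (4.3), $\|F_{h,1}\|_p\lesssim J^{1/p}\asymp(\log n)^{1-1/q}$.

*The case $q=s=1$.* The extension of $\phi$ has norm $\lesssim1$ in $W^{1,d+1}$. The proof of Theorem 4.2.1 gives $\sup_SF_{h,1}\lesssim1$. $\square$

**Remark 4.3.2** The bandwidth depends on $n$ and $q$, but not on $s$.

**Remark 4.3.3** We have not determined the rate when $d\ge3$, $q<2$, $s\le1/q$ and $s<1$. In that range the worst-case risk is at most a constant times $\rho_n(s,q)$. It is at least a constant times $\rho_n(s,2)$, because $\mathscr P_2\subset\mathscr P_q$. The construction of section 3.3 does not carry over directly, since many lines lying in a planar crest miss a bright segment in that plane.

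# Appendix A. Geometric Lemmas

## A.1 The Besicovitch construction

In this section we prove Lemma 3.2.2. For $d=2$ one Perron tree suffices. For $d\ge3$ the crests are hyperplanes, and lines in every direction within a crest must be concealed. We achieve this by nesting $d-1$ trees at successive scales, one for each coordinate. Put $a=1/30$ and $D=d-1$.

*Step 1: one tree.* For $\varepsilon\in\{0,1\}^m$, let
$$y_\varepsilon(t)=\sum_{i=1}^m\varepsilon_i2^{-i}\Big(t-\frac{ia}m\Big).$$
The slope lies in $[0,1)$. We have $|y_\varepsilon|\le6a$ on $[-a,6a]$, and $0\le y_\varepsilon\le3a$ on $[2a,3a]$.

For $t\in[2a,3a]$, the numbers $t-ia/m$ decrease with $i$ and are at least $a$. If $\varepsilon$ and $\varepsilon'$ first differ at the index $k$, it follows that
$$|y_\varepsilon(t)-y_{\varepsilon'}(t)|\ge\Big(t-\frac{ka}m\Big)\Big(2^{-k}-\sum_{i=k+1}^m2^{-i}\Big)\ge a2^{-m}. \tag{A.1}$$

Now let $ka/m\le t\le(k+1)a/m$, where $0\le k<m$. The terms with $i>k$ have total absolute value at most $\sum_{i>k}2^{-i}(i-k)a/m\le2^{1-k}a/m$. Hence the $2^{-m}$-neighborhood of $\{y_\varepsilon(t)\}_\varepsilon$ is covered by $2^k$ intervals of total length at most $4a/m+2^{k+1-m}$. Integrating in $t$, we obtain
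$$\big|\{(t,y):0\le t\le a,\ \min_\varepsilon|y-y_\varepsilon(t)|\le2^{-m}\}\big|\le\frac{4a^2+2a}m\le\frac1m. \tag{A.2}$$

*Step 2: nested trees.* Write points of $\mathbb R^d$ as $(x,y)\in\mathbb R^D\times\mathbb R$. Put
$$\tau=2^{-m}/10,\qquad\delta=a\tau^D,\qquad N=2^{Dm}.$$
Then $N\delta$ is a constant independent of $m$. For each of the $N$ tuples $\mathbf e=(\varepsilon^1,\dots,\varepsilon^D)$, define the affine function
$$L_{\mathbf e}(x)=\sum_{\nu=1}^D\tau^{\nu-1}y_{\varepsilon^\nu}(x_\nu).$$
If $\mathbf e$ and $\mathbf e'$ first differ in the block $\nu$, then (A.1) gives, on $[2a,3a]^D$,
$$|L_{\mathbf e}-L_{\mathbf e'}|\ge\tau^{\nu-1}\Big(10a\tau-\frac{3a\tau}{1-\tau}\Big)\ge a\tau^\nu\ge\delta. \tag{A.3}$$

Let $E_m$ be the union over $1\le\nu\le D$ of the sets
$$E_m^\nu=\{(x,y):x\in[-a,6a]^D,\ x_\nu\in[0,a],\ \min_{\mathbf e}|y-L_{\mathbf e}(x)|\le\delta\}.$$
On these sets $|y|\le7a<1/4$, so $E_m\subset S_0$.

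To estimate $|E_m^\nu|$, fix the coordinates of $x$ other than $x_\nu$, and fix $\varepsilon^1,\dots,\varepsilon^{\nu-1}$. The first $\nu-1$ terms of $L_{\mathbf e}$ are then constant. The terms after the $\nu$th, together with the tolerance $\delta$, amount to at most $8a\tau^\nu\le\tau^{\nu-1}2^{-m}$. By (A.2), the possible pairs $(x_\nu,y)$ occupy an area at most $\tau^{\nu-1}/m$. The number of choices of $\varepsilon^1,\dots,\varepsilon^{\nu-1}$ is $2^{m(\nu-1)}\le\tau^{1-\nu}$. Therefore $|E_m^\nu|\le1/m$ and $|E_m|\le D/m$.

*Step 3: the ripples.* Fix nonzero smooth functions $\chi$ and $\zeta$, compactly supported in $(2a,3a)^D$ and $(-1/2,1/2)$ respectively. For $\lambda\in\Lambda_m=[N^5,N^{10})$, put
$$P(z)=\lambda^{-1}\zeta(z/\delta)\sin\lambda z,\qquad G_\lambda(x,y)=\chi(x)\sum_{\mathbf e}P(y-L_{\mathbf e}(x)),\qquad g_\lambda=\partial_yG_\lambda .$$
The summands are supported in $S_0$, and their supports are disjoint by (A.3). Since $\lambda\delta\gtrsim N^4$, we have $|G_\lambda|\lesssim1/\lambda$, $|g_\lambda|\lesssim1$ and $|\nabla g_\lambda|\lesssim\lambda$. As $\lambda\to\infty$, also $\lambda\delta\to\infty$, and
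$$\int g_\lambda^2=N\int\chi^2\int(P')^2=N\delta\int\chi^2\cdot\Big(\frac12\int\zeta^2+o(1)\Big).$$
Thus $\{g_\lambda\}_{\lambda\ge\lambda_0}$ is an oscillating family if $\lambda_0$ is large.

*Step 4: the alternative.* We may ignore the lines parallel to the $y$-axis. Parametrize any other line $\ell$ by $t\mapsto(x^0+tv,\ y^0+tv')$, where $\max_\nu|v_\nu|=1$. Along it, $y-L_{\mathbf e}(x)$ is an affine function $z_{\mathbf e}(t)$. Call its slope $\vartheta_{\mathbf e}$. Since $|\nabla L_{\mathbf e}\cdot v|\le2$, the speed of the parametrization is $\lesssim1+|\vartheta_{\mathbf e}|$.

Suppose that $\ell$ meets the support of a summand for which $|\vartheta_{\mathbf e}|\le\delta$. Put $t=0$ at a point of intersection, and choose $\nu$ with $|v_\nu|=1$. The parameters for which $x_\nu\in[0,a]$ form an interval of length $a$ inside $[-3a,3a]$. On that interval $x\in[-a,6a]^D$ and $|z_{\mathbf e}|\le\delta/2+3a\delta\le\delta$. The corresponding segment lies in $E_m^\nu$, so $R1_{E_m}(\ell)\ge a$.

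Otherwise, every summand met by $\ell$ has $|\vartheta_{\mathbf e}|>\delta$. For each of them, integration by parts gives
$$\Big|\int\chi(x^0+tv)P'(z_{\mathbf e}(t))\,dt\Big|=\frac1{|\vartheta_{\mathbf e}|}\Big|\int(v\cdot\nabla\chi)(x^0+tv)\,P(z_{\mathbf e}(t))\,dt\Big|\lesssim\frac1{\lambda|\vartheta_{\mathbf e}|}.$$
Multiplying by the speed and summing over at most $N$ terms, we find
$$|Rg_\lambda(\ell)|\lesssim\frac N{\lambda\delta}\lesssim\frac{N^2}\lambda\le(N\lambda)^{-1/2}\le(2^m\lambda)^{-1/2},$$
because $\lambda\ge N^5$. $\square$

## A.2 The variance function

We derive Lemma 4.3.1 from a planar statement that is general enough to be applied to slices.

**Lemma A.2.1** *Let $\Omega\subset\mathbb R^2$ be a disk of fixed radius $Z\ge1$ centered at the origin, and let $0<h<h'\le1$. Let $k$ be a real continuous function supported in the unit disk, with $|k|\le1$ and $\int k=0$. For $h\le t\le h'$, let $v_t$ be real functions supported in $\Omega$, jointly continuous in $t$ and $x$, with $|v_t|\le t^s$. Put*
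$$\psi=\int_h^{h'}R(k_t*v_t)\,\frac{dt}{t^2},\qquad F=B(\psi^2),\qquad V=\int_h^{h'}t^{2s-2}dt .$$
*Then $\|F\|_{L^p(\Omega)}$ satisfies the bounds (4.2), with constants depending only on $Z$ and $p$. The bound for $p=\infty$ holds pointwise.*

*Proof.* Let $\omega_\theta=(\cos\theta,\sin\theta)$, and give the line $\{x\cdot\omega_\theta=y\}$ the coordinates $(\theta,y)$. Then $d\ell=(2\pi)^{-1}d\theta\,dy$, where $\theta\in\mathbb R/2\pi\mathbb Z$. The function $\psi$ vanishes for $|y|>Z+1$.

*Step 1: a pointwise bound.* We have $|R(k_t*v_t)|\lesssim t^s$. For $h\le r\le h'$, the part of $\psi$ coming from $t\ge r$ is therefore at most a constant times
$$\int_r^{h'}t^{s-2}dt\le(V/r)^{1/2}, \tag{A.4}$$
by the Cauchy–Schwarz inequality. In particular $\psi^2\lesssim V/h$, which settles the case $p=\infty$.

*Step 2: a bound on boxes.* We claim that every box $Q=\{|\theta-\theta_0|\le r,\ |y-y_0|\le r\}$ satisfies
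$$\int_Q\psi^2\,d\theta\,dy\lesssim V\min(r,r^2/h). \tag{A.5}$$
For $r\le h$ this follows from Step 1. Let $r>h$. By (A.4), the part of $\psi$ coming from $t\ge r$, if there is one, contributes $\lesssim r^2V/r=Vr$.

A point of $\Omega$ within distance $r$ of a line of $Q$ belongs to the strip
$$U=\{|x\cdot\omega_{\theta_0}-y_0|\le(Z+2)r\}.$$
For $t\le r$ we may thus replace $v_t$ by $w_t=v_t1_U$ without changing $R(k_t*v_t)$ on $Q$. We have $\|w_t\|_2^2\lesssim rt^{2s}$. Also $|\hat k(\xi)|\lesssim\min(|\xi|,1)$, so $\int_0^\infty|\hat k(t\xi)|^2t^{-2}dt\lesssim|\xi|$. By (2.2) and the Cauchy–Schwarz inequality, the part coming from $t\le r$ contributes at most a constant times
$$\int\Big|\int_h^{\min(r,h')}\hat k(t\xi)\,\hat w_t(\xi)\,\frac{dt}{t^2}\Big|^2\frac{d\xi}{|\xi|}\lesssim\int_h^{\min(r,h')}\|w_t\|_2^2\,\frac{dt}{t^2}\lesssim Vr .$$
This proves (A.5).

Taking for $r$ a large constant gives $\int\psi^2d\ell\lesssim V$. Hence $\int_\Omega F=\int\psi^2\,R1_\Omega\,d\ell\lesssim V$, which is the case $p=1$.

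*Step 3: pairs of lines.* Put $W=\psi^2/V$. For $\beta=2^{-i}\pi$, $i\ge1$, define
$$H_\beta(x)=\int_0^\pi\int_{\beta/2<|\theta'-\theta|\le\beta}W(\theta,x\cdot\omega_\theta)\,W(\theta',x\cdot\omega_{\theta'})\,d\theta'\,d\theta .$$
The function $\theta\mapsto W(\theta,x\cdot\omega_\theta)$ has period $\pi$, so $(F/V)^2=\pi^{-2}\sum_\beta H_\beta$. Step 1 gives $H_\beta\lesssim\beta/h^2$.

To integrate $H_\beta$ over $\Omega$, substitute $y=x\cdot\omega_\theta$ and $y'=x\cdot\omega_{\theta'}$. The Jacobian is $|\sin(\theta'-\theta)|\gtrsim\beta$, and $|y-y'|\le Z\beta$. Apply (A.5) to the integral in $(\theta',y')$, and then use $\int W\,d\ell\lesssim1$. The result is
$$\int_\Omega H_\beta\lesssim\beta^{-1}\min(\beta,\beta^2/h)=\min(1,\beta/h).$$
Summing over $\beta$ gives $\|F/V\|_2^2\lesssim\log(2/h)$. For $1<p<2$, the claim follows from $\|F\|_p\le\|F\|_1^{2/p-1}\|F\|_2^{2-2/p}$. For $2<p<\infty$, the two bounds on $H_\beta$ give
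$$\|F/V\|_p^2\lesssim\sum_\beta\|H_\beta\|_{p/2}\lesssim\sum_\beta(\beta/h^2)^{1-2/p}\lesssim h^{-2(1-2/p)}.\quad\square$$

*Proof of Lemma 4.3.1.* For $d=2$, apply Lemma A.2.1 with $Z=d+1$, after dividing $k$ and $v_t$ by constants.

Let $d\ge3$. Write $k=\sum_ik^i$, where $k^i=\partial_i^2k^0$, and accordingly
$$\psi_{h,h'}=\sum_{i=1}^d\psi^i,\qquad\psi^i=\int_h^{h'}R(k^i_t*v_t)\,\frac{dt}{t^2}.$$
It is enough to bound $B((\psi^i)^2)$ for a fixed $i$.

Let $e_i$ be the $i$th coordinate vector. For a unit vector $e\perp e_i$, let $\Pi$ be the plane spanned by $e_i$ and $e$. Let $F_\Pi(x)$ be the average of $(\psi^i)^2$ over the lines through $x$ parallel to $\Pi$. In spherical coordinates with pole $e_i$, the polar angle has a bounded density under $\sigma$. Hence $B((\psi^i)^2)$ is at most a constant times the average of $F_\Pi$ over $e$. By Minkowski's inequality and Fubini's theorem, it suffices to prove (4.2) for $F_\Pi$ on each slice $S\cap(z+\Pi)$, uniformly in $e$ and $z\in\Pi^\perp$.

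For $x\in\Pi$,
$$(k^i_t*v_t)(x+z)=\int_{z'\in\Pi^\perp,\ |z'|\le1}\ \int_\Pi t^{-2}k^i(y/t+z')\,v_t(x-y+z-tz')\,dy\,dz' .$$
For fixed $z'$, the inner integral is a planar convolution. Its kernel $k^i(\cdot+z')$ is uniformly bounded and supported in the unit disk. It has integral zero on $\Pi$, because $e_i\in\Pi$. The functions $v_t(\cdot+z-tz')$ are jointly continuous, are $O(t^s)$, and are supported in the disk of radius $d+1$. Lemma A.2.1 therefore applies uniformly in $z'$. By the Cauchy–Schwarz inequality, $F_\Pi(\cdot+z)$ is at most a constant times the integral over $z'$ of the resulting functions $F$. One more application of Minkowski's inequality completes the proof. $\square$
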